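\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Stability Constants for Physics Informed Neural Networks\\ in Polychromatic Radiative Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best constant with which the $L^2$ residuals of a physics informed neural network control its $L^2$ error for polychromatic radiative transfer in a three-dimensional cube. The constant is the worst case over all media with a given optical thickness $L$, relative contrast $\delta$ of the scattering coefficient and minimal absorption. Our upper and lower bounds agree up to constant factors, one of which is in an exponent. For the isotropic kernel, the steady constant without absorption behaves like $L^2\exp(\Theta(\delta^3L))$. Uniformly in $L$, the constant up to time $T$ is of order $T(1+\delta^6T)^{3/2}$, and absorption of order $\delta^6$ is necessary and sufficient for a bound of coercive type. For the class of symmetric normalized kernels bounded above and away from zero, the exponents $3$ and $6$ become $2$ and $4$.
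\end{abstract}

\section{Introduction}
The opacity of most materials depends on both position and frequency. We study how this joint dependence affects the stability of the \emph{radiative transfer equation},
\begin{equation}\label{eq:rte}
u_t+\omega\cdot\nabla_xu+ku+\sigma\Big(u-\frac1{4\pi}\int_\Lambda\int_S\Phi(\omega,\omega',\nu,\nu')\,u(t,x,\omega',\nu')\,d\omega'd\nu'\Big)=f .
\end{equation}
Here $u$ is the radiative intensity at time $t\in[0,T]$, position $x\in D\subset\R^3$, direction $\omega\in S=\mathbb S^2$ and frequency $\nu\in\Lambda=[0,1]$. The medium is described by the absorption coefficient $k(x,\nu)$, the scattering coefficient $\sigma(x,\nu)$ and a symmetric kernel $\Phi$. The speed of light is one.

Mishra and Molinaro \cite{MM} approximate \eqref{eq:rte} by \emph{physics informed neural networks} (PINNs), which minimize the $L^2$ residuals of the equation and of its initial and boundary conditions. Their error analysis (see also the survey \cite{DM}) has two steps. A stability estimate bounds the error by the residuals, and a quadrature estimate bounds the residuals by the training errors. The first step has two limitations. In the time-dependent case \cite[Lemma A.1]{MM}, the constant is exponential in $T$. In the steady case \cite[Lemma B.1]{MM}, the absorption has to compensate for the variation of $\sigma$, through the condition\footnote{The condition printed in the arXiv version of \cite{MM} contains the sum of $\sigma_{\max}$ and a norm of the kernel, where the Cauchy--Schwarz inequality gives their product. We read it with the product, and we normalize kernels so that the isotropic one is $\Phi\equiv1$, as in the experiments of \cite{MM}.}
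\begin{equation}\label{eq:coer}
k_{\min}>\sigma_{\max}-\sigma_{\min}.
\end{equation}
We ask how far these two statements can be improved.

If $\sigma$ does not depend on frequency, the scattering operator is nonnegative in $L^2$ and the large-scale behavior is diffusive. For monochromatic transfer, Lu, Wang and Xu \cite{LWX} showed that the stability of the standard PINN loss deteriorates at least like a power of the optical thickness, and they proposed a uniformly stable loss. If $\sigma$ depends on frequency, the scattering operator in \eqref{eq:rte} is in general neither symmetric nor nonnegative, and the usual energy argument is lost.

The closest general estimates that we know are those of Egger and Schlottbom \cite{ES}. They prove steady $L^p$ bounds that are exponential in the optical thickness, and show sharpness in $L^\infty$ by an example with pure backscattering and a direction-dependent coefficient. That example is not of the form \eqref{eq:rte}. Their $L^2$ result needs the total cross section to dominate both the in- and the out-scattering cross sections, which can fail for \eqref{eq:rte} when $k$ is small.

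In homogenization theory, Bal \cite{Bal} showed that a periodic transport medium without symmetries can produce an effective drift. See \cite{Cap} for multigroup diffusion, \cite{ABS} for localization in locally periodic media, and \cite{Rei} for the related \emph{ratchet effect}. Our examples use this mechanism. To obtain sharp constants, we have to find the largest drift that a direction-independent coefficient of given contrast can produce, and to show that no rough or non-periodic medium behaves worse.

Let $L$ be the side of the cube $D$, $\delta=1-\sigma_{\min}/\sigma_{\max}$ the contrast and $\kappa=k_{\min}$, in units in which $\sigma_{\max}=1$. Put $q=3$ for the isotropic kernel, and $q=2$ for the class of symmetric normalized kernels with fixed positive upper and lower bounds. Our contributions are the following.
\begin{itemize}
\item We prove a two-sided estimate for the worst-case stability constant, jointly in $L,\delta,\kappa$ and $T$. The upper bound holds for measurable $\sigma$ and $k$. The lower bound is realized by smooth media and $\tanh$ networks.
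\item The exponential dependence on time can be replaced by $T(1+\delta^{2q}T)^{3/2}$. No bound of smaller order holds uniformly in $L$.
\item Condition \eqref{eq:coer}, which reads $\kappa>\delta$, can be weakened to $\kappa\gtrsim\delta^{2q}$. This is the exact threshold for a bound of order $1/\kappa$ that is uniform in $L$.
\item Without absorption, the steady constant behaves like $L^2\exp(\Theta(\delta^qL))$. It is therefore exponentially large even for isotropic scattering with an arbitrarily small fixed contrast.
\end{itemize}
Section \ref{sec:2} describes the setting and states the estimates. Section \ref{sec:3} constructs the media that give the lower bounds, and section \ref{sec:4} discusses the results. The upper bounds are proved in appendices \ref{sec:A} and \ref{sec:B}.

\section{The stability constant for \eqref{eq:rte}}\label{sec:2}
\subsection{The model}
Equip $S\times\Lambda$ with the probability measure $d\omega\,d\nu/4\pi$. Let $\Pi$ be the average over $S\times\Lambda$, let $K$ be the integral operator with kernel $\Phi$, and set
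\[
\Tr=\omega\cdot\nabla_x,\qquad \A=\Tr+\sigma(I-K).
\]
We take $D=(-L/2,L/2)^3$ with $L\geq16$. Given $M\geq1$ and $\delta,\kappa\in[0,1]$, a medium is \emph{admissible} if $\sigma(x,\nu)$ and $k(x,\nu)$ are bounded and measurable, $\Phi$ is continuous and symmetric under $(\omega,\nu)\leftrightarrow(\omega',\nu')$, and
\begin{equation}\label{eq:adm}
1-\delta\leq\sigma\leq1,\qquad k\geq\kappa,\qquad K1=1,\qquad M^{-1}\leq\Phi\leq M .
\end{equation}
The case $M=1$ is the isotropic kernel $K=\Pi$. The operator $K-M^{-1}\Pi$ has a nonnegative symmetric kernel of mass $1-M^{-1}$, so its norm is at most $1-M^{-1}$. Hence the self-adjoint operator $J=I-K+\Pi$ satisfies
\begin{equation}\label{eq:J}
M^{-1}\leq J\leq2,\qquad J\Pi=\Pi J=\Pi .
\end{equation}
Throughout, $\|\cdot\|$ is an $L^2$ norm or the corresponding operator norm. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $M$.

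\subsection{Residuals}
Let $u$ solve \eqref{eq:rte}, with data at $t=0$ and on the inflow boundary $\Gamma_-=\{x\in\partial D,\ \omega\cdot n(x)<0\}$. If $u^*$ is a smooth network, the error $v=u^*-u$ solves
\begin{equation}\label{eq:err}
(\partial_t+k+\A)v=r_{int},\qquad v|_{\Gamma_-}=r_{sb},\qquad v|_{t=0}=r_{tb},
\end{equation}
where $r_{int},r_{sb},r_{tb}$ are the residuals of $u^*$, with the scattering integral evaluated exactly. The \emph{generalization error} is $\er_G=\|v\|$, the norm being taken in all variables, including time.

We define $\Cs=\Cs(M,L,\delta,\kappa,T)$ as the smallest constant such that
\begin{equation}\label{eq:stab}
\|v\|^2\leq\Cs^2\big(\|r_{int}\|^2+\|r_{sb}\|^2+\|r_{tb}\|^2\big)
\end{equation}
for all admissible media and all $L^2$ data in \eqref{eq:err}. We write $T=\infty$ for the steady problem, in which $t$, $\partial_t$ and $r_{tb}$ are omitted. Its unique solvability is part of appendix \ref{sec:B}.

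\subsection{Estimates on the generalization error}
Set
\[
q=\begin{cases}3,&M=1,\\2,&M>1,\end{cases}\qquad\beta=\delta^q,\qquad\lambda=\kappa+\frac1T,
\]
and, for $\gamma>0$,
\begin{equation}\label{eq:F}
F_\gamma=\frac{\big(1+\min\{\beta^2/\lambda,\ \beta L\}\big)^{3/2}}{\lambda+L^{-2}e^{-\gamma\beta L}} .
\end{equation}
If $\lambda=0$, the minimum is read as $\beta L$.

\begin{theorem}\label{thm}
For every $M\geq1$ there are $c,C>0$ such that
\[
cF_c\leq\Cs\leq CF_C\qquad\text{for all } L\geq16,\quad \delta,\kappa\in[0,1],\quad T\in[1,\infty].
\]
The lower bound is realized with smooth $\sigma$ and $\Phi$, $k\equiv\kappa$ and $r_{sb}=r_{tb}=0$. The upper bound with $\beta=1$ remains valid if $\Phi\geq M^{-1}$ is weakened to $\Phi\geq0$.
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm}, every $\tanh$ network satisfies
\[
\er_G^2\leq C^2F_C^2\big(\|r_{int}\|^2+\|r_{sb}\|^2+\|r_{tb}\|^2\big).
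\]
Conversely, for each choice of the parameters there are a smooth admissible medium and a $\tanh$ network such that, for the problem with zero data,
\[
\er_G^2\geq\tfrac12c^2F_c^2\big(\|r_{int}\|^2+\|r_{sb}\|^2+\|r_{tb}\|^2\big)>0 .
\]
\end{corollary}

\begin{remark}
For $\kappa=0$ and $T<\infty$, Theorem \ref{thm} gives
\[
\sup_L\Cs\asymp T(1+\delta^{2q}T)^{3/2}.
\]
The constant of \cite[Lemma A.1]{MM} corresponds to $\Cs^2$. For nonnegative normalized bounded kernels it can thus be lowered from $e^{CT}$ to $CT^5$. For a bound uniform in $L$, the power $5$ is optimal at every fixed positive contrast.
\end{remark}

\begin{remark}
In the steady case,
\[
\sup_L\Cs\asymp\frac1\kappa\Big(1+\frac{\delta^{2q}}\kappa\Big)^{3/2}\quad(\kappa>0),\qquad
cL^2e^{c\delta^qL}\leq\Cs\leq CL^2e^{C\delta^qL}\quad(\kappa=0).
\]
For the isotropic kernel, the sharp form of \eqref{eq:coer} in physical units is therefore
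\[
k_{\min}\gtrsim(\sigma_{\max}-\sigma_{\min})^6/\sigma_{\max}^5 .
\]
\end{remark}

\begin{remark}
The quadrature step of \cite{MM} is independent of the stability step and can be appended to the upper bound. For the network in the lower bound, the residuals are continuous. Its training errors therefore converge to the residual norms as the numbers of training and quadrature points grow. Hence any estimate of the form used in \cite{MM}, valid for all networks and with a remainder that tends to zero for each fixed network, needs a constant $\gtrsim F_c^2$ in front of the squared training errors.
\end{remark}

\begin{remark}
Theorem \ref{thm} also holds for the photon-conserving scattering term $\sigma u-K(\sigma u)$. After reversing $t$ and $\omega$, the map $r_{int}\mapsto v$ for this model is the adjoint of the map for \eqref{eq:err} with the reflected kernel, which is again admissible. Initial and boundary residuals are treated exactly as in appendix \ref{sec:B}.
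\end{remark}

\section{Media that realize the lower bound}\label{sec:3}
In this section $k\equiv\kappa$. We first build periodic media with a drift of size $\delta^q$ in a prescribed direction. We then vary this direction slowly, so that the drift points to the center of $D$.

\subsection{Barriers and the homogeneous medium}
\begin{lemma}\label{lem:bar}
Let $\Psi(x,\omega,\nu)\geq0$ and $\nabla_x\Psi$ be continuous on $\overline D\times S\times\Lambda$, with $\Psi\geq1$ for $x\in\partial D$, and let $\{\Psi\leq1/2\}$ have positive measure. Then the solution of \eqref{eq:err} with $r_{int}=(\lambda-\A\Psi)_+$ and $r_{sb}=r_{tb}=0$ satisfies
\[
\frac{\|v\|}{\|r_{int}\|}\gtrsim\frac{|\{\Psi\leq1/2\}|^{1/2}}{\|(\lambda-\A\Psi)_+\|_{L^2(D\times S\times\Lambda)}} .
\]
\end{lemma}
\begin{proof}
Put $w=t/T-\Psi$, or $w=1-\Psi$ in the steady case. Then $(\partial_t+\kappa+\A)w\leq\lambda-\A\Psi$, and the initial and inflow values of $w$ are nonpositive. The solution operator preserves positivity, so $v\geq w$. On $\{\Psi\leq1/2\}$ this gives $v\geq1/6$ for $t\geq2T/3$, and $v\geq1/2$ in the steady case.
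\end{proof}

For $\sigma\equiv1$ and $\Phi\equiv1$ we have $\A|x-\omega|^2=-2$. The barrier $\Psi=16|x-\omega|^2/L^2$ is at least $1$ on $\partial D$ and at most $1/4$ for $|x|\leq L/16$. Hence
\begin{equation}\label{eq:base}
\Cs\gtrsim(\lambda+L^{-2})^{-1}.
\end{equation}

\subsection{Periodic media with a prescribed drift}
\begin{lemma}\label{lem:cell}
For each $M\geq1$ there are a smooth admissible kernel, a constant $\gamma_0>0$ and a smooth function $a(x,\nu;p)$, periodic in $x$ and affine in $p\in\R^3$, with the following property. For $0<\eps\leq1$ and $|p|\leq1$ there is an $\R^3$-valued function $\chi(x,\omega,\nu;p)$ such that
\begin{equation}\label{eq:cell}
\big((1+\eps a)\Tr+I-K\big)(x+\chi)=\eps^qd(p)+O(\eps^{q+1}).
\end{equation}
The functions $\chi,\nabla_x\chi,\nabla_p\chi$ are continuous and $O(1)$. The vector $d(p)=O(1)$ depends only on $p$, and $d(p)\cdot p\geq\gamma_0$ for $1/2\leq|p|\leq1$.
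\end{lemma}

We will take $a$ to be a trigonometric polynomial of period $2\pi/s$ in each coordinate, with $s>0$ small and fixed. Write $[g]$ for the mean over the period cell and $S\times\Lambda$, and set $\A_0=\Tr+I-K$.

On a Fourier mode $\xi\neq0$, $\A_0$ acts on $C(S\times\Lambda)$ as $1+i\omega\cdot\xi-K$, a compact perturbation of an invertible operator. It is injective: by \eqref{eq:J} an element of its null space is constant, and hence zero. So it is invertible. On the zero mode, $J^{-1}$ inverts $\A_0$ on functions of mean zero. Therefore
\[
Hg=\Tr\A_0^{-1}(g-[g])
\]
is well defined on trigonometric polynomials with coefficients in $C(S\times\Lambda)$.

Let $Y_0=x-J^{-1}\omega$, so that $\A_0Y_0=0$ and $\Tr Y_0=\omega$. Define periodic functions $Y_1,\dots,Y_q$ of mean zero by
\[
\A_0Y_j=d_j-a\Tr Y_{j-1},\qquad d_j=[a\Tr Y_{j-1}].
\]
They are polynomials in $p$. With $x+\chi=\sum_{j=0}^q\eps^jY_j$, the left side of \eqref{eq:cell} equals $\sum_{j=1}^q\eps^jd_j+\eps^{q+1}a\Tr Y_q$, where
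\begin{equation}\label{eq:d}
d_1=[a\omega]=0,\qquad d_2=-[aH(a\omega)],\qquad d_3=[aH(aH(a\omega))].
\end{equation}
It remains to choose $K$ and $a$. We use the orthonormal functions $\zeta_j(\nu)=\sqrt2\cos((2j-1)\pi\nu)$, which are odd under $\nu\mapsto1-\nu$. For $j\in\{1,2,3\}$, let $j'$ be the cyclic successor of $j$.

\subsubsection{A symmetric kernel with a drift of second order}
Let $M>1$. The six functions $\varphi_j=\sqrt3\,\zeta_j\omega_{j'}$ and $\psi_j=\sqrt3\,\zeta_{j+3}\omega_j$ are orthonormal and have mean zero. For a small fixed $\eta>0$, the kernel of
\[
K=\Pi+\eta\sum_{j=1}^3(\varphi_j\otimes\psi_j+\psi_j\otimes\varphi_j)
\]
is admissible. Choose
\[
a=\sum_{j=1}^3\big(\zeta_j(\nu)\cos(sx_{j'})-p_j\zeta_{j+3}(\nu)\sin(sx_{j'})\big).
\]
The functions whose frequency dependence lies in the span of $\zeta_1,\dots,\zeta_6$ form a subspace that is invariant under $\Tr$ and $K$, and on which $\Pi=0$. On it, $H=\Tr(J+\Tr)^{-1}$. Integrating by parts in \eqref{eq:d}, we get
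\begin{align*}
d_2&=[(\Tr a)J^{-1}(a\omega)]+O(s^2)\\
&=\frac s2\sum_{j=1}^3p_j\,\Pi\Big(\zeta_j\omega_{j'}J^{-1}(\zeta_{j+3}\omega)-\zeta_{j+3}\omega_{j'}J^{-1}(\zeta_j\omega)\Big)+O(s^2).
\end{align*}
Now $J^{-1}$ is symmetric, fixes $\zeta_{j+3}\omega_{j'}$, and maps $\varphi_j$ to $(\varphi_j+\eta\psi_j)/(1-\eta^2)$. Thus
\[
d_2=\frac{s\eta}{6(1-\eta^2)}\,p+O(s^2).
\]
Fixing $s$ small proves Lemma \ref{lem:cell} for $M>1$.

\subsubsection{The isotropic kernel with a drift of third order}
Let $K=\Pi$. Choose $a=\alpha+b$, where
\[
\alpha=-\sum_{j=1}^3p_j\alpha_j,\quad \alpha_j=\sin(sx_{j'}),\qquad
b=\sum_{j=1}^3\zeta_j(\nu)b_j,\quad b_j=\cos(sx_j)+\cos(s(x_{j'}-x_j)).
\]
Put $B=(1+\Tr)^{-1}$ and $N=I-B$. We use four identities.
\begin{itemize}
\item[(i)] If $g$ has zero frequency average, then $Hg=Ng$, because $\Pi Bg=0$.
\item[(ii)] $\Pi Hg=\Pi g-[g]$, because $\Pi\A_0=\Pi\Tr$.
\item[(iii)] $H(\alpha_j\omega)=\alpha_j\omega-\omega^{(j)}B\alpha_j$, where $\omega^{(j)}=\omega-\omega_{j'}e_{j'}$. Indeed, a primitive of $\alpha_j$ in $x_{j'}$ solves $\A_0Y=\alpha_j\omega_{j'}$. Also, $Y=\omega^{(j)}B\alpha_j$ has zero angular average, so it solves $\A_0Y=\alpha_j\omega^{(j)}$.
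\item[(iv)] $[g_1Ng_2]=[\check g_2N\check g_1]$, where $\check g(x,\omega,\nu)=g(x,-\omega,\nu)$.
\end{itemize}
The terms in \eqref{eq:d} that are odd in $b$ vanish, by the symmetry $\nu\mapsto1-\nu$. The terms without $b$ vanish by (ii) and $[\alpha]=0$. By (iv), each of $[bN(b\omega)]$ and $[bN(\alpha N(b\omega))]$ equals its own negative. So $d_2=0$, and (i), (ii) give
\[
d_3=[\alpha bN(b\omega)]+[bN(bH(\alpha\omega))].
\]
Insert (iii). By (iv), $[bN(b\alpha\omega)]$ cancels the first term. Since $[b^2\omega^{(j)}B\alpha_j]=0$, we are left with
\[
d_3=-\sum_{j,l=1}^3p_j\big[\omega^{(j)}b_lB(b_lB\alpha_j)\big].
\]
Two wave vectors of $b_l$ can add up to $\pm se_{j'}$ only if $l=j$. By cyclic symmetry it suffices to consider $j=l=1$, for which the bracket equals
\[
\frac14\operatorname{Im}\Pi\left(\frac{\omega^{(1)}}{1+is\omega_2}\Big(\frac1{1+is\omega_1}+\frac1{1+is(\omega_2-\omega_1)}\Big)\right).
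\]
Its second component is zero by definition and its third by parity. In the first component, substitute $\omega_1\mapsto-\omega_1$ in the second summand. The result is
\[
\frac14\operatorname{Im}\Pi\left(\frac{is\,\omega_1\omega_2}{(1+is\omega_1)(1+is\omega_2)(1+is(\omega_1+\omega_2))}\right).
\]
The reciprocal of the denominator is
\[
1-2is(\omega_1+\omega_2)-s^2(3\omega_1^2+3\omega_2^2+5\omega_1\omega_2)+O(s^3),
\]
and $\Pi(\omega_1^2\omega_2^2)=1/15$. We conclude that
\[
d_3=\Big(\frac{s^3}{12}+O(s^4)\Big)p .
\]
Fixing $s$ small completes the proof of Lemma \ref{lem:cell}. \qed

\subsection{A trapping medium}
We now prove the lower bound of Theorem \ref{thm}. For $\delta=0$ it is \eqref{eq:base}. It suffices to treat $0<\delta\leq\delta_1$, for a small constant $\delta_1$. For larger $\delta$ we use the medium of contrast $\delta_1$, which only changes $c$.

Let $a_*=\sup_{|p|\leq1}\|a\|_\infty$, and set
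\[
\eps=\frac\delta{2a_*},\qquad\sigma_0=1-\frac\delta2,\qquad R=C_0\eps^{-q},\qquad y=\frac xR,\qquad p(x)=\frac y{\langle y\rangle},
\]
where $\langle y\rangle=(1+|y|^2)^{1/2}$. The large constant $C_0$ is chosen below, and then $\delta_1$ is chosen so that $C_0\eps\leq1$. Define
\begin{equation}\label{eq:medium}
\sigma(x,\nu)=\frac{\sigma_0}{1+\eps a(\sigma_0x,\nu;p(x))},\qquad X(x,\omega,\nu)=\sigma_0^{-1}\chi(\sigma_0x,\omega,\nu;p(x)).
\end{equation}
Then $\sigma$ is smooth and $1-\delta\leq\sigma\leq1$. Since $|\nabla p|\lesssim1/R$, \eqref{eq:cell} gives
\[
\A(x+X)=(1+\eps a)^{-1}\eps^qd(p)+O(\eps^{q+1}+R^{-1}).
\]
Our barrier is a perturbed test function in the sense of \cite{Ev}:
\[
\Psi=\phi+X\cdot\nabla\phi,\qquad\phi(x)=\ell(\langle y\rangle),\qquad\ell(z)=\lambda R^2z+2e^{z-L/(2R)} .
\]
For $z\geq1$ we have $0\leq\ell''\leq\ell'\leq\ell$ and $\ell'\geq\lambda R^2$. Thus $\nabla\phi=\ell'p/R$ and $|\nabla^2\phi|\lesssim\ell'/R^2$. For large $C_0$ we get $\phi/2\leq\Psi\leq3\phi/2$, and in particular $\Psi\geq1$ on $\partial D$. Moreover,
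\[
\A\Psi=\A(x+X)\cdot\nabla\phi+X\cdot(\nabla^2\phi)\omega
=\frac{\ell'}{R^2}\Big(\frac{C_0\,d(p)\cdot p}{1+\eps a}+O(1+C_0\eps)\Big),
\]
with an implicit constant independent of $C_0$. If $|y|\geq1$, then $|p|\geq1/2$. We can therefore fix $C_0$ so that $\A\Psi\geq\ell'/R^2\geq\lambda$ for $|x|\geq R$. It follows that
\[
(\lambda-\A\Psi)_+\lesssim\big(\lambda+R^{-2}e^{-L/(2R)}\big)\one_{\{|x|\leq R\}} .
\]

Let $m=\frac1{12}\min\{(\lambda R^2)^{-1},L/R\}$. Since $R\asymp1/\beta$, we have $m\asymp\min\{\beta^2/\lambda,\beta L\}$.

Suppose that $m\geq1$. For $|y|\leq m$ we have $\langle y\rangle\leq2m$, hence $\phi\leq\frac16+2e^{-4}\leq\frac13$ and $\Psi\leq\frac12$. Lemma \ref{lem:bar} gives
\[
\Cs\gtrsim\frac{m^{3/2}}{\lambda+R^{-2}e^{-L/(2R)}}\gtrsim\frac{m^{3/2}}{\lambda+L^{-2}e^{-L/(4R)}}\gtrsim F_c .
\]
If $m<1$, the numerator in \eqref{eq:F} is $O(1)$. Furthermore, either $L<12R$, so that $\beta L\lesssim1$, or $L\geq12R$ and $\lambda>(12R^2)^{-1}\geq L^{-2}$. In both cases $F_c\lesssim(\lambda+L^{-2})^{-1}$, and \eqref{eq:base} applies. \qed

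\subsection{Realization by neural networks}
We prove Corollary \ref{cor}. Its first part follows from \eqref{eq:err} and Theorem \ref{thm}.

For the second part, take a solution $v\neq0$ constructed above, with zero initial and inflow values and $\|v\|\geq cF_c\|r_{int}\|$. Approximate $g=(\partial_t+\Tr)v$ in $L^2$ by smooth functions $g_n$ with compact support in $(0,T)\times D$, and put
\[
v_n(t,x,\omega,\nu)=\int_0^\infty g_n(t-z,x-z\omega,\omega,\nu)\,dz ,
\]
omitting $t$ in the steady case. Each $v_n$ is smooth and, as $D$ is convex, has zero initial and inflow values. Moreover $v_n\to v$ and $(\partial_t+\kappa+\A)v_n\to r_{int}$ in $L^2$.

Networks with one hidden $\tanh$ layer approximate any smooth function uniformly on compact sets, together with its first derivatives \cite[Theorem 4.1]{Pin}. So there are networks converging to $v$ in $L^2$ whose residuals, for the problem with zero data, converge to $(r_{int},0,0)$. The exact solution of that problem is zero, and the claim follows. \qed

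\section{Discussion}\label{sec:4}
The examples explain the form of \eqref{eq:F}. On large scales, a medium of contrast $\delta$ can act like a diffusion with a drift of size $\beta=\delta^q$. During the time $1/\lambda$, this drift collects particles from a ball of radius $\min\{\beta/\lambda,L\}$ into a ball of radius $1/\beta$. The numerator of \eqref{eq:F} is the square root of the ratio of the two volumes. The denominator is $\lambda$ plus the rate of escape against the drift. The upper bound shows that no admissible medium does essentially worse.

Theorem \ref{thm} is a worst-case statement about the loss function. It does not say that a particular optimizer will find the networks of Corollary \ref{cor}, nor that the media in the experiments of \cite{MM} are unstable. We leave the following questions open.
\begin{itemize}
\item We have not matched the constants $c$ and $C$ in the exponent, nor tracked their dependence on $M$.
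\item The kernel that gives $q=2$ is not rotation invariant. For the class of admissible kernels of the form $\Phi(\omega\cdot\omega',\nu,\nu')$, our results give the lower bound with $q=3$ and the upper bound with $q=2$. We do not determine the exponent for this intermediate class.
\end{itemize}

\appendix
\section{Estimates on the resolvent}\label{sec:A}
Extend $\sigma$ by $1$ outside $D$. Let $e^{-t\A}$ be the transport semigroup on $\R^3\times S\times\Lambda$, and $e^{-t\A_D}$ the one on $D$ with zero inflow. Their expansions in the number of collisions show that both preserve positivity and propagate with speed at most one, that $e^{-t\A}1=1$, and that $e^{-t\A_D}f\leq e^{-t\A}f$ for $f\geq0$. For such $f$, define
\[
G_\lambda f=\int_0^\infty e^{-\lambda t}e^{-t\A}f\,dt,\qquad G^D_\lambda f=\int_0^\infty e^{-\lambda t}e^{-t\A_D}f\,dt .
\]
Whenever one of these operators is bounded on $L^2$, it is the corresponding resolvent. By Tonelli's theorem, both families satisfy
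\begin{equation}\label{eq:neu}
G_\lambda=\sum_{n\geq1}(\mu-\lambda)^{n-1}G_\mu^n,\qquad0\leq\lambda<\mu .
\end{equation}
The aim of this appendix is the bound
\begin{equation}\label{eq:res}
\|G_\lambda^D\|\lesssim F_C,\qquad0\leq\lambda\leq2 .
\end{equation}

\subsection{Arbitrary contrast}
\begin{lemma}\label{lem:large}
Let $0\leq\sigma\leq1$, and let $\Phi$ be symmetric with $0\leq\Phi\leq M$ and $K1=1$. For $0\leq\lambda\leq2$, put $\rho=\min\{1/\lambda,L\}$ and $\tau=\min\{1/\lambda,e^{3L}\}$. Then $\|G^D_\lambda\|\lesssim\tau\rho^{3/2}$.
\end{lemma}
\begin{proof}
A particle that does not collide during the time $\sqrt3L$ leaves $D$. Hence $e^{-\sqrt3L\A_D}1\leq1-e^{-\sqrt3L}$, so $G^D_01\leq\sqrt3Le^{\sqrt3L}\leq e^{3L}$ and $G_\lambda^D1\leq\tau$. By interpolation between $L^1$ and $L^\infty$, it suffices to prove that $\psi=(G^D_\lambda)^*1\lesssim\tau\rho^3$.

Extend $\psi$ by zero, and let $w=e^{-\lambda|x-x_0|/2}$ with $x_0\in\R^3$. Then $\langle w,\psi\rangle=\langle G^D_\lambda w,1\rangle\leq\tau L^3$. Finite speed of propagation gives $G^D_\lambda w\leq2w/\lambda$, so also $\langle w,\psi\rangle\lesssim\lambda^{-4}$. Together these give
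\begin{equation}\label{eq:mass}
\langle w,\psi\rangle\lesssim\tau\rho^3 .
\end{equation}
The function $\psi$ solves $(\lambda-\Tr+\sigma)\psi=1+K(\sigma\psi)$. It is the increasing limit of the bounded partial sums $\psi_n$ of its collision expansion. Put
\[
X(x,\omega)=\int_0^\infty e^{-\lambda s}\,\Pi\psi_n(x+s\omega)\,ds .
\]
Integration along characteristics gives $\psi_n\leq\sqrt3\rho\one_D+MX$. Averaging, we get
\[
\Pi\psi_n(x)\leq\sqrt3\rho\one_D(x)+M\int_{\R^3}\frac{e^{-\lambda|y|}}{4\pi|y|^2}\,\Pi\psi_n(x+y)\,dy .
\]
Insert this in the definition of $X$. The region $|y|\leq1/(2M)$ contributes at most $\frac12\|X\|_\infty$. The function $|y|^{-2}\one_{\{|y|>1/(2M)\}}$ has integral $O(1)$ along every line. Therefore
\[
\|X\|_\infty\leq3\rho^2+\tfrac12\|X\|_\infty+C\sup_{x_0}\int e^{-\lambda|x-x_0|}\,\Pi\psi_n(x)\,dx .
\]
By \eqref{eq:mass} and $\tau,\rho\geq1/2$, we obtain $\|X\|_\infty\lesssim\tau\rho^3$. Letting $n\to\infty$ finishes the proof.
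\end{proof}

Lemma \ref{lem:large} proves \eqref{eq:res} when $\delta$ is bounded below by a positive constant, and it does not use a positive lower bound on $\Phi$. From now on $\delta$ is small.

\subsection{Comparison with a diffusion below the scale $1/\beta$}
For $R\geq1$, set $\mu=R^{-2}$ and
\[
Q=\mu G_\mu,\qquad Q_0=(1-R^2\nabla\cdot\mathbb D\nabla)^{-1}\Pi,\qquad\mathbb D_{ij}=\Pi(\omega_iJ^{-1}\omega_j).
\]
By \eqref{eq:J}, $1/6\leq\mathbb D\leq M/3$.

\begin{lemma}\label{lem:key}
There is $\eta_0=\eta_0(M)>0$ such that, if $R\geq1$ and $\delta+\beta R\leq\eta_0$, then
\begin{gather}
\|e^{-\theta\cdot x}Qe^{\theta\cdot x}\|\lesssim1\qquad\text{for all }\theta\in\R^3\text{ with }|\theta|\leq\eta_0/R,\label{eq:wt}\\
\|Q-Q_0\|\lesssim\delta+\beta R+R^{-1}.\label{eq:close}
\end{gather}
\end{lemma}
\begin{proof}
Put
\[
Z=\mu+\Tr+\omega\cdot\theta,\qquad B=(Z+J)^{-1},\qquad N=I-BJ .
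\]
The symbol of $Z$ is $z=\mu+\omega\cdot(i\xi+\theta)$, and that of $N$ is $(z+J)^{-1}z$. For small $\eta_0$ we have $\|B\|\leq2M$. Let $h$ be the Fourier multiplier $\min\{1,|\xi|+R^{-1}\}$. The letters $U,V$ denote real functions of $x$ alone. Since $J1=1$,
\begin{equation}\label{eq:h}
\|NU\|+\|(I-B^*)U\|\lesssim\|hU\|,\qquad\|hU\|\leq\|U\|\leq R\|hU\| .
\end{equation}

\emph{Step 1: the homogeneous symbol.} On functions of $x$, $\Pi N$ is the multiplier $m(\xi)=\Pi w$, where $w=(z+J)^{-1}z\in L^2(S\times\Lambda)$. Pairing $(z+J)(1-w)=1$ with $1-w$ gives $m=\langle Jw,w\rangle+\Pi(z|1-w|^2)$. As $\Pi\omega=0$,
\[
\operatorname{Re}m\geq M^{-1}\|w\|^2+\mu\|1-w\|^2-|\theta|(2\|w\|+\|w\|^2)\gtrsim\|w\|^2+\mu
\]
for small $\eta_0$. From $z=(z+J)w$ we get $\|w\|\gtrsim\min\{1,|\xi|\}$. Hence
\begin{equation}\label{eq:m}
\operatorname{Re}m\gtrsim h^2 .
\end{equation}
Also $m=\mu-\Pi(z(z+J)^{-1}z)$. For $\theta=0$ and $|\xi|\leq1$ this gives $m=\mu+\xi\cdot\mathbb D\xi+O(h^3)$. Using \eqref{eq:m}, also for $|\xi|\geq1$, we obtain
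\begin{equation}\label{eq:sym}
\Big|\frac\mu m-\frac\mu{\mu+\xi\cdot\mathbb D\xi}\Big|\lesssim\frac1R\qquad(\theta=0).
\end{equation}

\emph{Step 2: reduction to the average.} Put $a=1-\sigma$ and
\[
B_\sigma=(Z+\sigma J)^{-1}=(I-BaJ)^{-1}B,\qquad N_\sigma=I-B_\sigma\sigma J=(I-BaJ)^{-1}N .
\]
The inverses exist as Neumann series. Let $u,f\in L^2$ satisfy $(Z+\sigma(I-K))u=f$, and let $U=\Pi u$. Then $(Z+\sigma J)u=f+\sigma JU$, so
\begin{equation}\label{eq:red}
u=U+B_\sigma f-N_\sigma U,\qquad\Pi N_\sigma U=\Pi B_\sigma f .
\end{equation}
Let $\vartheta=1$ if $M>1$, and $\vartheta=\bar\sigma:=\Pi\sigma$ if $M=1$. Define $\mathcal P=\vartheta\Pi N_\sigma-\Pi N$. We claim that, for all $U,V$,
\begin{equation}\label{eq:form}
|\langle V,\mathcal PU\rangle|\lesssim\delta\|hV\|\|hU\|+\delta^{q-1}\|V\|\|h^2U\|+\delta^q\|V\|\|hU\| .
\end{equation}
The last term plays the role of the drift.

\emph{Step 3: proof of \eqref{eq:form} for $M>1$.} By the Neumann series and \eqref{eq:h},
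\[
\langle V,\mathcal PU\rangle=\langle aV,JNU\rangle+O\big(\delta\|hV\|\|hU\|+\delta^2\|V\|\|hU\|\big).
\]
Since $aV$ does not depend on $\omega$, only the angular average of $JNU$ contributes. Its symbol is the angular average of $Jw=z-z(z+J)^{-1}z$. In $L^2(\Lambda)$ this is $\mu+O(h^2)$ for $|\xi|\leq1$, and $O(1)$ for all $\xi$. So $|\langle aV,JNU\rangle|\lesssim\delta\|V\|\|h^2U\|$.

\emph{Step 4: proof of \eqref{eq:form} for $M=1$.} Now $J=I$ and $N=I-B$. Write $\bar\sigma=1-\bar a$ and $\sigma=\bar\sigma-b$, so that $|b|\leq\delta$ and $b$ has zero frequency average. With $\bar B=B_{\bar\sigma}$ and $\bar N=N_{\bar\sigma}$,
\[
N_\sigma=\sum_{n\geq0}(\bar Bb)^n\bar N,\qquad\|\bar B-B\|\lesssim\delta,\qquad\|(\bar N-N)U\|\lesssim\delta\|hU\| .
\]
We estimate the contribution of each $n$ to $\langle V,\mathcal PU\rangle$.

For $n=0$, the identity $\bar N=N+B\bar a\bar N$ gives $\bar\sigma\bar N-N=-N\bar a\bar N$. By \eqref{eq:h}, this contributes $O(\delta\|hV\|\|hU\|)$. The term $n=1$ has zero frequency average and contributes nothing. The terms $n\geq3$ contribute $O(\delta^3\|V\|\|hU\|)$.

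The term $n=2$ equals $\langle V,BbBbNU\rangle+O(\delta^3\|V\|\|hU\|)$. Replace the first $B$ by $I$, using \eqref{eq:h}. Replace the second by $(1+\Tr)^{-1}$, which differs from it by $O(1/R)$. Both changes cost $O(\delta^2\|hV\|\|hU\|)$. It remains to estimate $\Sigma(W)$ for $W=NU$, where
\[
\Sigma(W)=\int_0^\infty e^{-s}\,\Pi\int_{\R^3}b(x,\nu)\,b(x-s\omega,\nu)\,V(x)\,W(x-s\omega,\omega)\,dx\,ds .
\]
Split $W=W_e+W_o$ into its even and odd parts in $\omega$. The symbol $z/(1+z)=z-z^2/(1+z)$ is bounded, and the even part of $z$ is $\mu$. Thus $\|W_e\|\lesssim\|h^2U\|$, and $|\Sigma(W_e)|\lesssim\delta^2\|V\|\|h^2U\|$.

For the odd part, substitute $(x,\omega)\mapsto(x-s\omega,-\omega)$. This preserves the measure and the product of the two factors $b$. Adding the two resulting expressions shows that $2\Sigma(W_o)$ is given by the same integral, with $V(x)W(x-s\omega,\omega)$ replaced by
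\begin{multline*}
V(x)W_o(x-s\omega,\omega)-V(x-s\omega)W_o(x,\omega)\\
=V(x)\big(W_o(x-s\omega,\omega)-W_o(x,\omega)\big)+\big(V(x)-V(x-s\omega)\big)W_o(x,\omega).
\end{multline*}
Since $|e^{-is\omega\cdot\xi}-1|\leq(2+s)h(\xi)$, we obtain
\[
|\Sigma(W_o)|\lesssim\delta^2\big(\|V\|\|h^2U\|+\|hV\|\|hU\|\big).
\]
This proves \eqref{eq:form}.

\emph{Step 5: a priori bounds.} By \eqref{eq:red}, $mU=g-\mathcal PU$, where $g=\vartheta\Pi B_\sigma f$ and $\|g\|\lesssim\|f\|$. As $h\leq1$, \eqref{eq:form} implies $\|\mathcal PU\|\lesssim\delta\|hU\|$. Then \eqref{eq:m} gives
\[
\|h^2U\|\lesssim\|f\|+\delta\|hU\| .
\]
Insert this in \eqref{eq:form} and use $\|V\|\leq R\|hV\|$. We find
\begin{equation}\label{eq:P}
\|h^{-1}\mathcal PU\|\lesssim(\delta+\beta R)\|hU\|+\delta R\|f\| .
\end{equation}
On the other hand, $\|hU\|\lesssim R\|f\|+\|h^{-1}\mathcal PU\|$ by \eqref{eq:m}. For small $\eta_0$ it follows that $\|hU\|\lesssim R\|f\|$. By \eqref{eq:red},
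\begin{equation}\label{eq:ap}
\|u-U\|\lesssim R\|f\|,\qquad\mu\|u\|\leq C_*\|f\|,
\end{equation}
with a constant $C_*\geq1$.

\emph{Step 6: conclusion.} For fixed $\theta$, the hypotheses remain true when $R$ is replaced by any $R'\in[1,R]$. The semigroup $e^{-\theta\cdot x}e^{-t\A}e^{\theta\cdot x}$ has generator $-(\A+\omega\cdot\theta)$ and norm at most $e^{(2\delta+|\theta|)t}$. So $e^{-\theta\cdot x}G_1e^{\theta\cdot x}$ is bounded. If $e^{-\theta\cdot x}G_{\mu'}e^{\theta\cdot x}$ is bounded for some $\mu'\in[\mu,1]$, its norm is at most $C_*/\mu'$ by \eqref{eq:ap}. Then \eqref{eq:neu} extends boundedness down to $(1-\frac1{2C_*})\mu'$. After finitely many steps we reach $\mu$, which proves \eqref{eq:wt}.

Finally, let $\theta=0$. By \eqref{eq:m} and \eqref{eq:P}, $\mu\|U-m^{-1}g\|\lesssim(\delta+\beta R)\|f\|$. Moreover $g=\Pi f-\Pi(I-B)f+O(\delta\|f\|)$, and $\|h^{-1}\Pi(I-B)f\|\lesssim\|f\|$ by \eqref{eq:h}. Hence $\mu\|m^{-1}(g-\Pi f)\|\lesssim(\delta+R^{-1})\|f\|$. Together with \eqref{eq:sym} and \eqref{eq:ap}, this proves \eqref{eq:close}.
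\end{proof}

\subsection{Passage to larger scales}
In the variable $x/R$, $Q_0$ is $\Pi$ followed by convolution with a probability density. This density is the image of $e^{-|x|}/(4\pi|x|)$ under a linear map that is controlled by $M$. In particular it lies in $L^2(\R^3)$, so $\|Q_0\|_{L^2\to L^\infty}\lesssim1$ in this variable. Also, there is $c_1=c_1(M)\in(0,1/2]$ such that the kernel of $Q_0$ is at least $4c_1$ between any two points of the same or of adjacent unit cubes.

By Lemma \ref{lem:key}, we can fix $\eta_1\in(0,\min\{1,\eta_0\}/2]$ such that
\begin{equation}\label{eq:E}
E:=Q-Q_0\quad\text{satisfies}\quad\|E\|\leq c_1^3\qquad\text{if }\delta\leq\eta_1^2\text{ and }1/\eta_1\leq R\leq\eta_1/\beta .
\end{equation}
In the next two proofs, once $R$ is chosen, we work in the variable $x/R$. This does not change $L^2$ operator norms. The splitting of $Q$ into a smoothing part and a small part is the one familiar from the theory of quasi-compact Markov operators.

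\begin{lemma}\label{lem:poly}
If $\delta\leq\eta_1^2$ and $0<\lambda\leq2$, then $\|G_\lambda^D\|\lesssim\lambda^{-1}(1+\min\{\beta^2/\lambda,\beta L\})^{3/2}$.
\end{lemma}
\begin{proof}
If $\lambda\geq(\beta/\eta_1)^2$, apply \eqref{eq:wt} with $R=\max\{1,\lambda^{-1/2}\}$ to get $\|G_\lambda\|\lesssim1/\lambda$. Otherwise take $R=\eta_1/\beta$, so that $\lambda<\mu$. By induction,
\begin{equation}\label{eq:tel}
Q^n=E^n+\sum_{j=0}^{n-1}Q^{n-1-j}Q_0E^j .
\end{equation}
Since $Q$ is a contraction on $L^\infty$, the sum maps $L^2$ to $L^\infty$ with norm $O(1)$. Therefore
\begin{equation}\label{eq:loc}
\|\one_\Omega Q^n\|\lesssim1+|\Omega|^{1/2}\qquad\text{for every measurable set }\Omega .
\end{equation}
In particular, $\|\one_DQ^n\|\lesssim(1+\beta L)^{3/2}$.

Next, tile space by cubes $\square_i$, $i\in\mathbb Z^3$, of side $C_1n$. Using \eqref{eq:wt} with $\theta$ along a coordinate axis, we get
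\[
\|\one_{\square_i}Q^n\one_{\square_j}\|\leq C^n\exp\big(-\eta_0C_1n(|i-j|_\infty-1)\big).
\]
For a large constant $C_1$, this is at most $e^{-|i-j|_\infty}$ when $|i-j|_\infty\geq2$. For the other pairs we use \eqref{eq:loc}. Schur's test gives $\|Q^n\|\lesssim n^{3/2}$. By \eqref{eq:neu},
\[
\|G^D_\lambda\|\lesssim\frac1\mu\sum_{n\geq1}\Big(1-\frac\lambda\mu\Big)^{n-1}\min\{n,1+\beta L\}^{3/2}\lesssim\frac1\lambda\min\Big\{\frac\mu\lambda,1+\beta L\Big\}^{3/2}.
\]
Since $\mu\asymp\beta^2$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:exit}
If $\delta\leq\eta_1^2$, then $\|G_0^D\|\lesssim L^2e^{C\beta L}$.
\end{lemma}
\begin{proof}
Take $R=\min\{\eta_1/\beta,L/\eta_1\}$, so that \eqref{eq:E} holds. Put $P=\one_DQ\one_D$ and $n_0=\lceil L/R\rceil\lesssim1+\beta L$. By \eqref{eq:neu}, $G_0^D\leq R^2\sum_{n\geq1}P^n$ on nonnegative functions. It thus suffices to show that $\|\sum_nP^n\|\leq e^{Cn_0}$.

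Let $g_n=P^n\one_D$ and $s_l=\|\sum_{j=0}^lg_j\|$. The analogue of \eqref{eq:tel} for $P$, with $E_D=\one_DE\one_D$, gives
\[
|P^nf|\leq|E_D^nf|+C\|f\|\sum_{j=0}^{n-1}2^{-j}g_{n-1-j}.
\]
Summing over $n$, we obtain
\begin{equation}\label{eq:sum}
\Big\|\sum_{n=0}^lP^n\Big\|\leq C(1+s_l).
\end{equation}

We bound $s_l$ by a level set iteration in the manner of De Giorgi. The functions $g_n\in[0,1]$ decrease with $n$, and $1-g_{n+1}\geq Q(1-g_n)$. So the subsets $\Omega_n=\{1-g_n<c_1^n\}$ of $D\times S\times\Lambda$ decrease, and
\begin{equation}\label{eq:incl}
\Omega_{n+1}\subset\{Q\one_{\Omega_n^c}<c_1\}.
\end{equation}
Choose a grid of unit cubes such that $D$ lies in a block of $n_0^3$ of them. Call a cube $\square$ \emph{good at step $n$} if $\Omega'=(\square\times S\times\Lambda)\setminus\Omega_n$ has measure at least $1/2$. In that case $Q_0\one_{\Omega'}\geq2c_1$ on each adjacent cube. By \eqref{eq:incl}, the part of $\Omega_{n+1}$ over such a cube lies in $\{|E\one_{\Omega'}|>c_1\}$. By Chebyshev's inequality and \eqref{eq:E}, this set has measure at most $c_1^4\leq1/2$. So the neighbors of a good cube are good at the next step. Cubes outside the block are good at step $0$, and good cubes stay good. Hence all cubes are good for $n\geq n_0$.

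For $n\geq n_0$ we therefore have, everywhere,
\[
Q\one_{\Omega_n^c}=Q_0\one_{\Omega_n^c}-E\one_{\Omega_n}\geq2c_1-|E\one_{\Omega_n}|,
\]
where we used $Q1=Q_01=1$. Chebyshev's inequality now gives $|\Omega_{n+1}|\leq c_1^4|\Omega_n|$. Thus
\[
|\Omega_n|^{1/2}\leq c_1^{2(n-n_0)}n_0^{3/2}.
\]
Combine $g_n\leq(1-c_1^n)\one_D+\one_{\Omega_n}$ with $\sum_{j\leq l}g_j\leq n\one_D+\sum_{j\leq l}P^jg_n$ and \eqref{eq:sum}. This yields
\[
c_1^ns_l\leq n\,n_0^{3/2}+C(1+s_l)\,c_1^{2(n-n_0)}n_0^{3/2}.
\]
Take $n=C_2n_0$, with an integer constant $C_2$ so large that the last term is at most $\frac12c_1^n(1+s_l)$. Then $s_l\leq e^{Cn_0}$ uniformly in $l$, and \eqref{eq:sum} completes the proof.
\end{proof}

For $\delta\leq\eta_1^2$, the bound \eqref{eq:res} follows from Lemma \ref{lem:poly} if $\lambda\geq L^{-2}e^{-C\beta L}$, and from Lemma \ref{lem:exit} and $G_\lambda^D\leq G_0^D$ otherwise. For $\delta>\eta_1^2$ it follows from Lemma \ref{lem:large}.

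\section{Estimates on the generalization error}\label{sec:B}
We deduce the upper bound of Theorem \ref{thm} from \eqref{eq:res}. First let $r_{sb}=r_{tb}=0$. Since $k\geq\kappa$,
\[
|e^{-t(k+\A_D)}f|\leq e^{-\kappa t}e^{-t\A_D}|f| .
\]
In the steady case, \eqref{eq:res} shows that $\int_0^\infty e^{-t(k+\A_D)}f\,dt$ converges in $L^2$ for every $f\in L^2$. This integral is the inverse of $k+\A_D$, and it preserves positivity. So the problem is uniquely solvable, and $\|v\|\leq\|G_\kappa^D\|\|r_{int}\|$.

For $T<\infty$, extend $r_{int}$ by zero in time. For $0\leq t\leq T$, Duhamel's formula gives
\[
|v(t)|\leq e\int_0^\infty e^{-\lambda s}e^{-s\A_D}|r_{int}(t-s)|\,ds,\qquad\lambda=\kappa+1/T .
\]
We use a standard argument for positive semigroups (compare \cite{We}). The convolution in time on the right has the Fourier multiplier $G^D_{\lambda+i\varsigma}$, $\varsigma\in\R$, and $|G^D_{\lambda+i\varsigma}f|\leq G^D_\lambda|f|$. Plancherel's theorem yields $\|v\|\leq e\|G_\lambda^D\|\|r_{int}\|$.

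For general data, let $v_1$ solve $(\partial_t+\Tr+k+1)v_1=0$ with inflow value $r_{sb}$ and initial value $r_{tb}$. The energy identity gives $2\|v_1\|^2\leq\|r_{sb}\|^2+\|r_{tb}\|^2$. The difference $v-v_1$ solves \eqref{eq:err} with zero initial and inflow values and with the source
\[
r_{int}+(1-\sigma)v_1+\sigma Kv_1,
\]
whose norm is at most $\|r_{int}\|+2\|v_1\|$. The same argument applies in the steady case. Hence $\Cs\lesssim1+\|G^D_\lambda\|\lesssim F_C$, because $F_C\geq1/3$.

If we only assume $0\leq\Phi\leq M$, the same reasoning with Lemma \ref{lem:large} gives the bound with $\beta=1$. This completes the proof of Theorem \ref{thm}. \qed

\end{document}
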